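# Exact pattern factorization by modular Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a modular Hebbian network holds the complete factorization of its own coupling matrix $J=\Xi\Xi^T/N$ as its ground state. We take $K=\alpha N$ random binary patterns, one module per pattern, and an anti-imitative coupling $\lambda$, and we set $V=(1-4\lambda)^2\alpha+36\lambda^2\alpha^2$. For bounded $\lambda$ and small $\alpha$, the ground state is exactly $\Xi$, up to the order and signs of its columns, if $4V\log N<1$ and $\lambda>2\sqrt{K\log K}/N$. Both conditions are asymptotically sharp. The capacity is therefore $N/(4(1-4\lambda)^2\log N)$ for fixed $\lambda\ne1/4$, and it jumps to $N/(3\sqrt{\log N})$ at $\lambda=1/4$. Beyond the capacity, the fraction of wrong entries in every ground state is $\exp(-(1+o(1))/(2V))$. At small linear load, the choice $\lambda=1/4$ thus raises the error exponent from order $1/\alpha$ to $2/(9\alpha^2)$.

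## 1 Introduction

The Hopfield model [15] stores $K$ binary patterns $\Xi=(\xi^1,\dots,\xi^K)\in\{-1,+1\}^{N\times K}$ in the Hebbian matrix $J=\Xi\Xi^T/N$. Its accuracy is limited by the cross-talk between patterns. Random patterns are all exactly stable only up to $K\sim N/(4\log N)$ [8, 20]. At a small load $\alpha=K/N$ retrieval survives with errors [17, 21], whose density is $e^{-(1+o(1))/(2\alpha)}$ according to the replica computation [5]. The usual remedy is to replace $J$ by the projector onto the patterns [16] or by a dreaming kernel [12].

Modular Hebbian networks [2, 4] keep $J$ and couple $L$ copies of the model through a quartic term that discourages two modules from retrieving the same pattern. Agliari, Akter, Alessandrelli and Fachechi [1] use them to factorize $J$. They run a network with a few modules on many mixtures of patterns and filter the outputs with the projector. Their analysis of the dynamics covers one update, at fixed $L$ and mainly at vanishing load. To reach higher loads, recent variants use dreaming kernels [6] or higher-order Hebbian tensors [3].

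In this work we give the network one module per pattern. The whole matrix $\Xi$ is then a state of the network, and one can ask: *when is the factorization itself the ground state?*

We answer with two sharp thresholds, and we find the error exponent beyond the capacity. The repulsion turns out to do more than keep the modules apart. Each module also subtracts from the others a multiple of the cross-talk produced by its own pattern. At $\lambda=1/4$ this subtraction is exact to first order, and the network passes the scale $N/\log N$ with no change to $J$.

To our knowledge, this regime has not been studied. The closest approach is the decimation scheme of Camilli and Mézard [10], which retrieves approximate patterns one at a time and is analysed by the replica method. Our results concern the energy landscape and do not give a polynomial-time method for finding the ground state. For $K$ up to order $\sqrt N$, an efficient exact factorization was given by Kueng and Tropp [18].

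## 2 The network with one module per pattern

The entries of $\Xi$ are independent uniform signs. We write $\xi^a$ for its columns, $x_i$ for its rows, and $C=\Xi^T\Xi/N$ for the correlation matrix. For a square matrix $A$, let $A^\circ$ be $A$ with its diagonal set to zero.

A state is a matrix $\sigma=(\sigma^1,\dots,\sigma^K)\in\{-1,+1\}^{N\times K}$. With $L=K$ and no external field, the Hamiltonian of [1, Eq. (2.2)] is

$$\mathcal E(\sigma)=-N\operatorname{tr}Q+N\lambda\sum_{a\ne b}Q_{ab}^2,\qquad Q=\frac1N\sigma^TJ\sigma. \tag{2.1}$$

It is invariant under permutations and sign changes of the modules. Let $\mathcal F$ be the orbit of $\Xi$ under these symmetries. With $d_H$ the Hamming distance, put

$$\operatorname{err}(\sigma)=\frac1{NK}\min_{\Xi'\in\mathcal F}d_H(\sigma,\Xi').$$

The local field is

$$h(\sigma)=-\tfrac12\nabla\mathcal E(\sigma)=J\sigma(\mathbf 1-2\lambda Q^\circ). \tag{2.2}$$

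Flipping the spin $\sigma_i^a$ changes the energy by

$$\Delta_{ia}(\sigma)=4\sigma_i^ah_{ia}(\sigma)-4\alpha+\frac{8\lambda}N\sum_{b\ne a}(J\sigma^b)_i^2. \tag{2.3}$$

We call $\sigma$ a *local minimum* if all $\Delta_{ia}(\sigma)\ge0$, and a *fixed point* if all $\sigma_i^ah_{ia}(\sigma)\ge0$. The update rule of [1] uses (2.2) with $\lambda$ in place of $2\lambda$. Our statements on fixed points therefore apply to that rule at zero temperature, with its parameter set to $2\lambda$.

The results are expressed through

$$V=(1-4\lambda)^2\alpha+36\lambda^2\alpha^2,\qquad \lambda_*=\frac{2\sqrt{K\log K}}N.$$

**Standing assumptions.** Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Every statement below holds for a sufficiently small $\alpha_0=\alpha_0(\varepsilon,\Lambda)>0$, along all sequences $K=K_N$, $\lambda=\lambda_N$ with

$$K\to\infty,\qquad K\le\alpha_0N,\qquad 0<\lambda\le\Lambda.$$

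"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We do not impose the restriction $\lambda<1/(L-1)$, used in [1] to keep the Hamiltonian negative. Corollary 1 shows what it would cost.

## 3 Cancellation of the cross-talk

Put $E=C-\mathbf 1$, $d_a=(E^2)_{aa}$ and $G=(C^2)^\circ$. At $\sigma=\Xi$ we have $Q=C^2$, so the field is $h:=h(\Xi)=\Xi C(\mathbf 1-2\lambda G)$. Its $a$-th column is

$$he_a=\Xi\big[(1+2\lambda d_a)\mathbf 1+(1-4\lambda+2\lambda d_a)E-6\lambda E^2-2\lambda E^3\big]e_a. \tag{3.1}$$

Here $\|E\|$ is of order $\sqrt\alpha$ and $d_a$ is close to $\alpha$. The term linear in $E$ is the Hopfield cross-talk, now multiplied by about $1-4\lambda$. The quadratic term produces the second summand of $V$.

**Theorem 1 (Stability).** *There is $\delta=\delta(\varepsilon,\Lambda)>0$ such that the following hold w.h.p.*

*i) If $4V\log N\le1-\varepsilon$, then $\Xi$ is the unique local minimum and the unique fixed point in the set*

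$$\mathcal B=\{\sigma:\ d_H(\sigma^a,\xi^a)\le\delta N\text{ for all }a\}.$$

*From any $\sigma\in\mathcal B$, the wrong spins can be corrected one at a time with the energy decreasing at every step.*

*ii) If $4V\log N\ge1+\varepsilon$, then $\Xi$ is neither a local minimum nor a fixed point.*

The proof is in Appendix B.

**Remark 1.** Equation (3.1) can be written as

$$he_a=\big[(1+2\lambda+2\lambda d_a)J-2\lambda J^3\big]\xi^a.$$

At $\lambda=1/4$, neglecting $d_a$, the bracket is $(3J-J^3)/2$. This is the polynomial of the Björck–Bowie orthogonalization [7], which is flat at the eigenvalue $1$. The modules thus carry out by themselves an unlearning step similar to those applied to $J$ in [1, Sec. 4].

## 4 From stable states to ground states

Stability alone does not make $\Xi$ a ground state. In an isolated module the pattern $\xi^a$ has energy $-N(1+d_a)$. If the repulsion is too weak, it pays to abandon the shallowest pattern and occupy the deepest one twice. The gain is given by the following estimate.

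**Proposition 1.** *As $N\to\infty$, $(\max_ad_a-\min_ad_a)/\lambda_*\to2$ in probability.*

A double occupation costs about $2\lambda N$. The next theorem shows that there is no further obstruction.

**Theorem 2 (Ground states).** *The following hold w.h.p.*

*i) If $4V\log N\le1-\varepsilon$ and $\lambda\ge(1+\varepsilon)\lambda_*$, the set of ground states of (2.1) is exactly $\mathcal F$.*

*ii) If $4V\log N\ge1+\varepsilon$ or $\lambda\le(1-\varepsilon)\lambda_*$, no element of $\mathcal F$ is a ground state.*

Both results are proved in Appendix C. Call $K_c$ the *capacity* if, for every $\varepsilon$, the conclusion of i) holds for $K\le(1-\varepsilon)K_c$ and that of ii) holds for $(1+\varepsilon)K_c\le K\le\alpha_0N$. Solving the two conditions for $K$ gives the following.

**Corollary 1.** *The capacity is*

$$K_c=\begin{cases}\left(\dfrac{3N^2}{8\log N}\right)^{1/3}&\text{for }\lambda=1/K,\\[3mm] \dfrac N{4(1-4\lambda)^2\log N}&\text{for fixed }\lambda>0,\ \lambda\ne1/4,\\[3mm] \dfrac N{3\sqrt{\log N}}&\text{for }\lambda=1/4.\end{cases}$$

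Every fixed $\lambda\in(0,1/2)$ therefore improves on the Hopfield value. Since $\min_\lambda V=\frac94\alpha^2(1+O(\alpha))$, no bounded sequence $\lambda_N$ does asymptotically better than $1/4$.

**Remark 2.** The value $1/4$ also has a geometric meaning. The Procrustes objective of iterative quantization [14] is

$$\min_{O\text{ orthogonal}}\|\sigma-\Xi O\|_F^2=2N\operatorname{tr}(\mathbf 1-Q^{1/2}),$$

and it vanishes at $\Xi$ for every load. Its second-order expansion at $Q=\mathbf 1$ is $N\operatorname{tr}[(\mathbf 1-Q)+\frac14(Q-\mathbf 1)^2]$. Up to a constant and the terms $(Q_{aa}-1)^2$, this is (2.1) with $\lambda=1/4$.

## 5 Accuracy beyond the capacity

Above $K_c$ the ground states contain errors. Their density has a sharp exponent in the whole range $(1+\varepsilon)K_c\le K\le\alpha_0N$.

**Theorem 3 (Error exponent).** *If $\lambda\ge1/\Lambda$ and $4V\log N\ge1+\varepsilon$, then w.h.p. every ground state $\sigma$ satisfies*

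$$e^{-(1+\varepsilon)/(2V)}\le\operatorname{err}(\sigma)\le e^{-(1-\varepsilon)/(2V)}.$$

The proof is in Appendix D. In particular, fix $\lambda>0$, let $N\to\infty$ at fixed load $\alpha>0$, and then let $\alpha\to0$. Then

$$-\log\operatorname{err}(\sigma)\sim\frac1{2(1-4\lambda)^2\alpha}\quad(\lambda\ne\tfrac14),\qquad -\log\operatorname{err}(\sigma)\sim\frac2{9\alpha^2}\quad(\lambda=\tfrac14).$$

## 6 Conclusions and outlook

With one module per pattern, the anti-imitative coupling has two roles. It separates the modules once $\lambda>\lambda_*$, and it cancels the leading cross-talk at $\lambda=1/4$. The second effect changes the order of both the exact capacity and the error exponent.

We have not treated $L<K$, positive temperature, or loads beyond $\alpha_0$. Moreover, Theorem 1 excludes traps in $\mathcal B$, but it does not show that every trajectory stays there. It would be useful to know whether the dynamics of [1] reaches $\Xi$ from randomly corrupted cues up to the capacity.

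## A Preliminary estimates

Set $\eta=\varepsilon/100$. We choose $\delta$ small in terms of $\eta$ and $\Lambda$, and then $\alpha_0$ small in terms of all three. The constants in $O(\cdot)$ and $\lesssim$, and the constant $c>0$, depend only on $\Lambda$, unless a subscript indicates otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius product. Note that $\|A^\circ\|\le2\|A\|$ and

$$\alpha^2/4\le V\lesssim\alpha,\qquad |1-4\lambda|+\lambda\sqrt\alpha\lesssim\sqrt{V/\alpha}. \tag{A.1}$$

In particular, $1/\alpha$ and any constant depending on $\eta,\delta,\Lambda$ are at most $e^{\eta/(8V)}$. By passing to subsequences, we may assume that either $V\to0$ or $\inf V>0$. In the second case $K$ is of order $N$.

We use three standard facts, in which $x$ is a uniform sign vector.

- **(T1)** Hoeffding's inequality gives $\mathbb P(|w\cdot x|\ge t)\le2e^{-t^2/(2|w|^2)}$. Kolmogorov's converse [19, Lemma 8.1] gives $\mathbb P(w\cdot x>t)\ge e^{-(1+\eta)t^2/(2|w|^2)}$, provided $|w|/t$ and $t\|w\|_\infty/|w|^2$ are small enough in terms of $\eta$.
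- **(T2)** For a fixed matrix $M$, $\mathbb P\big(\big||Mx|-\|M\|_F\big|>t\|M\|\big)\le2e^{-ct^2}$ [22, Thm. 2.1].
- **(T3)** With probability at least $1-2e^{-t^2}$, all singular values of a random $r\times K$ sign matrix are $\sqrt r+O(\sqrt K+t)$ [23, Thm. 4.6.1].

Let $X=\Xi/\sqrt N$, and let $X_I$ be its restriction to the rows in $I$. Define

$$E^I=E-X_I^TX_I,\qquad W^I=\big[(1-4\lambda)E^I-6\lambda(E^I)^2\big]^\circ.$$

These symmetric matrices are independent of the rows in $I$. We write $[K]=\{1,\dots,K\}$.

**Lemma 1.** *On an event $\Omega$ of probability $1-o(1)$, the following hold.*

*a) $\|E\|,\|G\|\lesssim\sqrt\alpha$, and $\|X_I\|^2\le\sqrt\delta$ whenever $|I|\le\delta N$.*

*b) If $I$ is a singleton or $I=[K]$, then $\|E^I\|\lesssim\sqrt\alpha$, $\|W^I\|\lesssim\sqrt V$ and $\|W^I-W^\emptyset\|\lesssim\sqrt{\alpha V}$. Every column of $W^I$ has squared norm in $[(1-\eta)V,(1+\eta)V]$.*

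*c) All entries of $W^{[K]}$ are $O(\sqrt{V\log N/K})$.*

*d) Every sign vector $\zeta$ with $\zeta^TJ\zeta>(1-\delta^3)N$ is within Hamming distance $\delta N$ of some $\pm\xi^a$.*

Bounds like a) underlie [17, 21]. Part d) is the known localization of low-energy Hopfield states, see [9]. We include a short proof in the spirit of [13].

*Proof.* Part a) follows from (T3), with a union bound over the at most $(e/\delta)^{\delta N}$ sets $I$. Also by (T3), $\|X_I\|^2\lesssim\alpha$ for the sets in b). Together with (A.1), this gives the operator bounds in b).

It remains in b) to estimate the columns of $W^\emptyset$. Fix $a$, let $\tilde X$ be $X$ without column $a$, and put $\tilde E=\tilde X^T\tilde X-\mathbf 1$. Omitting the $a$-th coordinate, which is zero, the vectors $Ee_a$ and $W^\emptyset e_a$ are $u$ and $qu$, where

$$u=\tilde X^T\xi^a/\sqrt N,\qquad q=(1-4\lambda)\mathbf 1-6\lambda\tilde E.$$

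We apply (T2) conditionally on $\tilde X$, with $t=K^{1/4}$, so that a union bound over $a$ is allowed. First, it gives $d_a=|u|^2=(1+o(1))\alpha$ for all $a$. Hence $\|\tilde E\|_F^2=\sum_bd_b-2d_a=(1+o(1))K\alpha$. Since $\operatorname{tr}\tilde E=0$,

$$\|q\|_F^2=(1-4\lambda)^2(K-1)+36\lambda^2\|\tilde E\|_F^2=(1+o(1))NV.$$

The matrix $M=q\tilde X^T/\sqrt N$ therefore satisfies $\|M\|_F^2=(1+O(\sqrt\alpha)+o(1))V$ and $\|M\|\lesssim\sqrt{V/K}$. A second use of (T2) completes b).

In the same way, $W^{[K]}e_a=M'\xi^a$, with $M'$ independent of $\xi^a$ and $\|M'\|\lesssim\sqrt{V/K}$. The only changes are that the first $K$ rows are dropped and that the diagonal of $E^{[K]}$ is the constant $-\alpha$. Hoeffding's inequality gives c).

For d), symmetrization and contraction [19, Ch. 4] show that

$$\sup_{|u|=1}\Big(\frac1N\sum_i|x_i\cdot u|-\mathbb E|x\cdot u|\Big)$$

has mean at most $2\sqrt\alpha$. This supremum is a convex, $N^{-1/2}$-Lipschitz function of $\Xi$. By Talagrand's concentration inequality it is at most $3\sqrt\alpha$ w.h.p.

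Given $\zeta$ as in d), put $m=\Xi^T\zeta/N$, $u=m/|m|$ and $r=|x\cdot u|$. Then

$$1-\delta^3\le|m|=\zeta^T\Xi u/N\le\mathbb Er+3\sqrt\alpha.$$

Since $\mathbb Er^2=1$ and $\mathbb Er^6\le15$, the Cauchy–Schwarz inequality gives

$$2(1-\|u\|_\infty^2)\le2\Big(1-\sum_au_a^4\Big)=\mathbb E(r^2-1)^2\lesssim\big(\mathbb E(r-1)^2\big)^{1/2}\lesssim\delta^{3/2}.$$

Thus $\|m\|_\infty\ge1-2\delta$, which is the claim. □

## B Cancellation of the cross-talk: proofs

Put $\kappa_{ia}=\xi_i^ah_{ia}$. For $i\in I$, define the remainder

$$R^I_{ia}=h_{ia}-\xi_i^a-x_i^TW^Ie_a,$$

and let $R$ be the $K\times K$ matrix $(R^{[K]}_{ia})$. For any matrix $M$, write $S_t(M)=\sum_{i,a}(|M_{ia}|-t)_+^2$.

**Lemma 2.** *W.h.p.,*

$$S_{1-4\eta}(h-\Xi)\le NKe^{-(1-13\eta)/(2V)},\qquad S_2(h-\Xi)+S_\eta(R)\le NKe^{-1/V}.$$

*Proof.* Fix $i,a$, and write $x=x_i$, $E'=E^{\{i\}}=E-xx^T/N$ and $y_k=x^T(E')^ke_a$. By telescoping,

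$$x^TE^ke_a=y_k+\sum_{l=0}^{k-1}\frac{x^TE^lx}N\,y_{k-1-l}.$$

On $\Omega$ each fraction has modulus at most $\alpha$. Moreover $|y_0|=1$, and $d_a$ and the diagonal entries of $E'$ and $(E')^2$ are $O(\alpha)$. Let $I\ni i$ be $\{i\}$ or $[K]$. Substituting in (3.1), we get

$$|R^I_{ia}|\lesssim\alpha+\alpha|y_1|+\alpha|y_2|+|y_3|+\big|x^T(W^{\{i\}}-W^I)e_a\big|.$$

Each of the last four terms has the form $|x\cdot v|$, with $v$ independent of $x$. On $\Omega$ we have $|v|\lesssim\sqrt{\alpha V}$, by Lemma 1 and (A.1). Hoeffding's inequality gives

$$\mathbb P(\Omega,\ |R^I_{ia}|>s)\le8e^{-cs^2/(\alpha V)}\qquad(s\ge\eta/2).$$

Split $s$ as $(1-\eta)s+\eta s$, and apply Hoeffding's inequality to $x^TW^{\{i\}}e_a$ as well. This gives

$$\mathbb P(\Omega,\ |h_{ia}-\xi_i^a|>s)\le10e^{-(1-3\eta)s^2/(2V)}\qquad(s\ge1/2).$$

Integrating these tails, the two quantities in the lemma have expectations on $\Omega$ at most $NKe^{-(1-11\eta)/(2V)}$ and $2NKe^{-3/(2V)}$. Let $\Omega'\subset\Omega$ be the event that both claimed bounds hold with their right sides halved. By Markov's inequality,

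$$\mathbb P(\Omega')\ge1-6e^{-\eta/V}-o(1).$$

This proves the lemma if $V\to0$.

Suppose instead that $\inf V>0$. We still have $\mathbb P(\Omega')\ge1/2$. By the bounded differences inequality, $\Xi$ is w.h.p. within Hamming distance $N^{3/2}$ of a matrix in $\Omega'$. On the set $\|X\|\le2$, the maps $\Xi\mapsto h-\Xi$ and $\Xi\mapsto R$ are $O(1)$-Lipschitz in Frobenius norm, as one sees by replacing one factor $X$ at a time. The function $S_t^{1/2}$ is 1-Lipschitz. So the square roots of the two quantities change by $O(N^{3/4})=o(\sqrt{NK})$, which the factor $1/2$ absorbs. □

The next lemma produces many unstable spins. Its last bound says that they are spread out, and is needed for Theorem 3.

**Lemma 3.** *Let $4V\log N\ge1+\varepsilon$. W.h.p. there are weights $\psi_{ia}\in[0,1]$ such that, with $n=\sum_{i,a}\psi_{ia}$ and $T=(\psi_{ia}X_{ia})$,*

$$n\ge NKe^{-(1+15\eta)/(2V)},\qquad\sum_{i,a}\psi_{ia}\kappa_{ia}\le-\eta n,\qquad\|T^TT\|_F^2\le e^{\eta/V}\frac nN.$$

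*Proof.* The hypothesis and (A.1) give $K\gtrsim N/\log N$. Condition on the rows $i>K$, assuming that $W=W^{[K]}$ satisfies the norm, column and entry bounds of Lemma 1. Write $w_a=We_a$.

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ below $-1-5\eta$ and to $0$ above $-1-4\eta$. Put

$$\psi_{ia}=\psi(\xi_i^a\,x_i\cdot w_a)\quad(i\le K),\qquad\psi_{ia}=0\quad(i>K).$$

The first $K$ rows of this array are conditionally i.i.d. Let $\mu=\mathbb E\sum_a\psi_{1a}$.

*First bound.* Since $W_{aa}=0$, the argument of $\psi$ has the law of $x\cdot w_a$. The converse in (T1) applies, because $\|w_a\|_\infty/V\to0$. It gives

$$\mu\ge Ke^{-(1+14\eta)/(2V)}.$$

Since $\sum_b(w_a\cdot w_b)^2\le\|W\|^4\lesssim V^2$, each $a$ has only $O(\eta^{-2})$ indices $b$ with $|w_a\cdot w_b|>\eta V$. For all other pairs, $|w_a\pm w_b|^2\le2(1+2\eta)V$. Also, $\psi_{1a}\psi_{1b}>0$ forces $|x_1\cdot(w_a\pm w_b)|\ge2$ for one of the two signs. Hence

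$$\mathbb E\Big(\sum_a\psi_{1a}\Big)^2\lesssim\eta^{-2}\mu+K^2e^{-(1-2\eta)/V}.$$

Using $1/V\le4\log N/(1+\varepsilon)$, we obtain

$$\frac{\operatorname{Var}n}{(K\mu)^2}\lesssim\frac{\eta^{-2}}{K\mu}+\frac{e^{16\eta/V}}K\longrightarrow0.$$

So $n\ge K\mu/2$ w.h.p. The first bound follows, because $\alpha/2\ge e^{-\eta/(2V)}$.

*Second bound.* Where $\psi_{ia}>0$, we have

$$\kappa_{ia}\le-4\eta+|R_{ia}|\le-2\eta+\eta^{-1}(|R_{ia}|-\eta)_+^2.$$

Multiply by $\psi_{ia}$ and sum. Lemma 2 and the first bound give $S_\eta(R)\le\eta^2n$, which proves the claim.

*Third bound.* For $x\in\{-1,+1\}^K$, put $\tau_a(x)=x_a\psi(x_a\,x\cdot w_a)$. The nonzero rows of $\sqrt N\,T$ are among the vectors $\tau(x_i)$, $i\le K$. The map $\tau$ is odd, hence centred.

Let $\partial_b$ denote half the difference between the values at $x_b=1$ and $x_b=-1$. Then $|\partial_a\tau_a|\le1$, and for $b\ne a$,

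$$\partial_b\tau_a=W_{ba}\,\psi'(x_a\,x\cdot w_a)+O_\eta(W_{ba}^2).$$

The row and column sums of $(W_{ba}^2)$ are at most $\|W\|^2$. By the Schur test, the matrix $(\partial_b\tau_a)$ therefore has operator norm $O_\eta(1)$. Apply the Poincaré inequality $\operatorname{Var}f\le\sum_b\mathbb E(\partial_bf)^2$ to $f=v\cdot\tau$. It shows that $\Sigma=\mathbb E\tau\tau^T$ satisfies $\|\Sigma\|\lesssim_\eta1$. Since $\operatorname{tr}\Sigma\le\mu$, we get $\|\Sigma\|_F^2\lesssim_\eta\mu$.

Now

$$N^2\|T^TT\|_F^2\le Kn+U,\qquad U=\sum_{i\ne j\le K}\big(\tau(x_i)\cdot\tau(x_j)\big)^2.$$

Let $\tau'$ be an independent copy of $\tau$. Using $|\tau|^2\le K$, we find

$$\mathbb EU\lesssim_\eta K^2\mu,\qquad\operatorname{Var}U\le4K^3\,\mathbb E(\tau^T\Sigma\tau)^2+2K^2\,\mathbb E(\tau\cdot\tau')^4\lesssim_\eta K^4\mu.$$

Hence $U\le e^{\eta/(2V)}K^2\mu$ w.h.p. This follows from Markov's inequality if $V\to0$. It follows from Chebyshev's inequality if $\inf V>0$, since then $\mu\to\infty$. As $K\mu\le2n$, the third bound follows. □

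We now compare an arbitrary state $\sigma$ with $\Xi$. Let $\mathcal D$ be the set of entries where they differ, and put

$$\ell=|\mathcal D|,\quad Y=\frac1N\Xi^T(\sigma-\Xi),\quad A=CY+Y^TC,\quad B=Y^TY,\quad\Theta=Q^\circ-G.$$

Then $J\sigma=\Xi(C+Y)$, $Q=C^2+A+B$ and $\Theta=(A+B)^\circ$. Consequently,

$$h(\sigma)=h+\Xi Z,\qquad Z=Y(\mathbf 1-2\lambda G)-2\lambda(C+Y)\Theta. \tag{B.1}$$

On $\Omega$ we have $N\|Y\|_F^2\lesssim\ell$ for every $\sigma$, and $N\|Y\|_F^2\le4\sqrt\delta\,\ell$ for $\sigma\in\mathcal B$.

**Lemma 4.** *On $\Omega$, for every state $\sigma$ and all weights $\omega_{ia}\in[0,1]$,*

$$\mathcal E(\sigma)-\mathcal E(\Xi)=4\sum_{\mathcal D}\kappa_{ia}-N\langle\mathbf 1-2\lambda G,B\rangle+N\lambda\|\Theta\|_F^2, \tag{B.2}$$

$$\sum_{\mathcal D}\sigma_i^ah_{ia}(\sigma)\le-\sum_{\mathcal D}\kappa_{ia}+O(N\|Y\|_F^2), \tag{B.3}$$

$$\sum_{i,a}\omega_{ia}\Delta_{ia}(\sigma)\le4\sum_{i,a}\omega_{ia}\sigma_i^ah_{ia}(\sigma)+O(\alpha)\Big(\ell+\sum_{i,a}\omega_{ia}\Big). \tag{B.4}$$

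*Proof.* By (2.1), the energy difference is $-N\langle\mathbf 1-2\lambda G,A+B\rangle+N\lambda\|\Theta\|_F^2$. Moreover,

$$N\langle\mathbf 1-2\lambda G,A\rangle=2\langle h,\sigma-\Xi\rangle=-4\sum_{\mathcal D}\kappa_{ia}.$$

This proves (B.2).

By (B.1), the left side of (B.3) equals

$$\tfrac12\langle\sigma-\Xi,h(\sigma)\rangle=-\sum_{\mathcal D}\kappa_{ia}+\tfrac N2\langle Y,Z\rangle.$$

Since $\Theta$ is symmetric, $2\langle Y,(C+Y)\Theta\rangle=\langle A+2B,\Theta\rangle=\|\Theta\|_F^2+\langle B,\Theta\rangle$. Therefore

$$\langle Y,Z\rangle=\langle\mathbf 1-2\lambda G-\lambda\Theta,B\rangle-\lambda\|\Theta\|_F^2.$$

We have $Q\succeq0$ and $Q_{aa}\le\|J\|$, so $\Theta\succeq-O(1)\mathbf 1$. As $B\succeq0$, this gives $\langle Y,Z\rangle\le O(\operatorname{tr}B)$, which is (B.3).

For (B.4), the last term in (2.3) is $O(\alpha+|Y^Tx_i|^2/N)$. It remains to note that

$$\frac1N\sum_{i,a}|Y^Tx_i|^2=K\|XY\|_F^2\lesssim\alpha\ell.\qquad\square$$

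**Proof of Theorem 1.** For all $i,a$,

$$\kappa_{ia}\ge1-|h_{ia}-\xi_i^a|\ge3\eta-\eta^{-1}\big(|h_{ia}-\xi_i^a|-1+4\eta\big)_+^2. \tag{B.5}$$

In case i), Lemma 2 gives $S_{1-4\eta}(h-\Xi)\le N^{2-2(1-13\eta)/(1-\varepsilon)}\to0$. Hence, w.h.p.,

$$\min_{i,a}\kappa_{ia}\ge2\eta. \tag{B.6}$$

So $\Xi$ is a fixed point and, by (2.3), a local minimum.

For any other $\sigma\in\mathcal B$, (B.3) gives

$$\sum_{\mathcal D}\sigma_i^ah_{ia}(\sigma)\le\big(-2\eta+O(\sqrt\delta)\big)\ell\le-\eta\ell.$$

Thus $\sigma$ is not a fixed point. Taking $\omega$ to be the indicator of $\mathcal D$ in (B.4) gives $\sum_{\mathcal D}\Delta_{ia}(\sigma)<0$. So correcting some wrong spin lowers the energy. The new state lies in $\mathcal B$, and the argument can be repeated.

In case ii), Lemma 3 gives an entry with $\kappa_{ia}\le-\eta$. By (2.3), $\Delta_{ia}(\Xi)=4\kappa_{ia}+O(\alpha)<0$. □

## C Ground states: proofs

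**Proof of Proposition 1.** In this proof $\eta>0$ is arbitrary. We have $Nd_a=\sum_{b\ne a}g_{ab}^2$, where $g_{ab}=\xi^a\cdot\xi^b/\sqrt N$. For fixed $a$, the variables $g_{ab}^2-1$ are i.i.d., centred and uniformly subexponential, with variance $2-2/N$. By Bernstein's inequality, a sum of $r$ of them exceeds $t$ in modulus with probability at most $2e^{-t^2/(4r+O(t))}$. So w.h.p.

$$\max_a|Nd_a-(K-1)|\le2(1+\eta)\sqrt{K\log K}.$$

This gives the upper bound.

For the lower bound, let $\mathcal A$ consist of the first $\lfloor K/\log K\rfloor$ indices. By the same inequality, the centred terms with $b\in\mathcal A$ contribute $o(\sqrt{K\log K})$, uniformly in $a$.

Condition on $(\xi^a)_{a\in\mathcal A}$. The vectors $(g_{ab}^2-1)_{a\in\mathcal A}$, for $b\notin\mathcal A$, are i.i.d. and centred, with covariances $2C_{aa'}^2-2/N$. Off the diagonal these are uniformly $o(1)$ w.h.p.

We use the central limit theorem [11, Prop. 2.1]. It applies to $r$ i.i.d. centred vectors in $\mathbb R^p$ whose coordinates are uniformly subexponential, with variances bounded below. Their normalized sum and its Gaussian counterpart give each rectangle the same probability, up to $O((\log^7(pr)/r)^{1/6})$. Here this error tends to zero.

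By Slepian's lemma, the Gaussian vector has w.h.p. a coordinate above $2(1-\eta)\sqrt{\log K}$ and one below $-2(1-\eta)\sqrt{\log K}$. Hence the range of $(Nd_a)$ is at least $(4-4\eta-o(1))\sqrt{K\log K}$. □

**Proof of Theorem 2.** We first bound the energy below by a sum over modules. For a sign vector $\zeta$, put

$$\phi_a(\zeta)=4\sum_{i:\,\zeta_i\ne\xi_i^a}\kappa_{ia}-(1+2\lambda\|G\|)\,|X^T(\zeta-\xi^a)|^2.$$

Since $B\succeq0$ and $NB_{aa}=|X^T(\sigma^a-\xi^a)|^2$, identity (B.2) gives

$$\mathcal E(\sigma)-\mathcal E(\Xi)\ge\sum_a\phi_a(\sigma^a)+N\lambda\|\Theta\|_F^2. \tag{C.1}$$

We need two estimates of $\phi_a$, both on $\Omega$. If $\zeta$ differs from $\xi^a$ on a set $I$ with $|I|\le\delta N$, Lemma 1a gives

$$\phi_a(\zeta)\ge4\sum_{i\in I}(\kappa_{ia}-\eta). \tag{C.2}$$

For arbitrary $\zeta$, the first term of $\phi_a(\zeta)$ is $-2(he_a)\cdot(\zeta-\xi^a)$, and $he_a=J\xi^a-2\lambda\Xi CGe_a$. Expanding the square and using $\|G\|\lesssim\sqrt\alpha$, we get

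$$\phi_a(\zeta)=N(1+d_a)-\zeta^TJ\zeta+O(\lambda\sqrt\alpha\,N). \tag{C.3}$$

Now take any state $\sigma$. Say that a module *holds* a pattern if it is within distance $\delta N$ of that pattern or of its negative. As $\|E\|$ is small, a module holds at most one pattern. For each pattern that is held, choose one holder as its *representative*, and call the other holders *copies*. Call the remaining modules *lost*.

Using the symmetries of $\mathcal E$, place the representative of $\xi^b$ in column $b$, and choose signs so that all holders of $\xi^b$ are close to $+\xi^b$. Then:

- A lost module $a$ has $\phi_a(\sigma^a)\ge\delta^3N/2$, by (C.3) and Lemma 1d.
- If module $a$ is a copy holding $\xi^b$, then $\Theta_{ab}\ge1-O(\sqrt\delta+\sqrt\alpha)$. So the entries $(a,b)$ and $(b,a)$ contribute at least $2(1-\eta)\lambda N$ to (C.1). Different copies give different entries.

*Part i).* By (B.6) and (C.2), a representative contributes at least $4\eta$ per wrong spin. For a copy $a$ holding $\xi^b$, the same two bounds give $\phi_b(\sigma^a)\ge0$. Then (C.3) and Proposition 1 give

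$$\phi_a(\sigma^a)\ge N(d_a-d_b)-O(\lambda\sqrt\alpha\,N)\ge-2(1+\eta)\lambda_*N-2\eta\lambda N.$$

The net contribution of a copy is therefore at least

$$2\lambda N\Big(1-2\eta-\frac{1+\eta}{1+\varepsilon}\Big)>0.$$

Hence the right side of (C.1) is positive unless all modules are representatives without wrong spins, that is, unless $\sigma=\Xi$.

*Part ii).* The case $4V\log N\ge1+\varepsilon$ is Theorem 1 ii). Suppose $\lambda\le(1-\varepsilon)\lambda_*$. Choose $a$ with $d_a$ minimal and $b$ with $d_b$ maximal, and replace column $a$ of $\Xi$ by $\xi^b$. By (2.1), $\mathcal E/N$ changes by at most

$$d_a-d_b+2\lambda\big((1+d_b)^2+\|G\|^2\big)\le-2(1-\eta)\lambda_*+2\lambda(1+O(\alpha))<0.$$

All elements of $\mathcal F$ have the same energy, so none is a ground state. □

## D The error exponent: proof

**Proof of Theorem 3.** *Upper bound.* Arrange a ground state $\sigma$ as in the proof of Theorem 2. Since $\zeta^TJ\zeta\le N(1+\|E\|)$, estimate (C.3) gives $\phi_a\ge-O(\sqrt\alpha\,N)$ everywhere. As $\lambda\ge1/\Lambda$, each copy makes a net contribution of at least $N/\Lambda$ to (C.1). Each lost module contributes at least $\delta^3N/2$. A module of either kind has at most $N$ wrong spins.

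For the representatives we use (C.2) and (B.5). With $c'=\min\{8\eta,\delta^3/2,1/\Lambda\}$, this gives

$$0\ge\mathcal E(\sigma)-\mathcal E(\Xi)\ge c'\ell-\frac4\eta S_{1-4\eta}(h-\Xi).$$

By Lemma 2, $\operatorname{err}(\sigma)\le\ell/(NK)\le e^{-(1-14\eta)/(2V)}$.

*Lower bound.* Now arrange a ground state $\sigma$ so that $\ell=NK\operatorname{err}(\sigma)$. Take $\psi_{ia}$, $n$ and $T$ from Lemma 3, and put $\gamma=e^{-\eta/V}$. Suppose, for a contradiction, that $\ell\le\gamma n$.

We have $|\kappa_{ia}|\le4+(|h_{ia}-\xi_i^a|-2)_+^2$. By Lemmas 2 and 3,

$$\sum_{\mathcal D}|\kappa_{ia}|\le4\ell+S_2(h-\Xi)\lesssim\gamma n. \tag{D.1}$$

Put $s=\gamma n/N$. Then $\|Y\|_F^2\lesssim s$. Since $\mathcal E(\sigma)\le\mathcal E(\Xi)$, (B.2) and (D.1) give $\|\Theta\|_F^2\lesssim s$. Finally, $B^\circ=\Theta-A^\circ$ and $0\le B_{aa}\lesssim1$, so $\|B\|_F^2\lesssim s$ as well.

The last bound of Lemma 3 now gives

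$$\|Y^TX^TT\|_F^2=\langle XYY^TX^T,TT^T\rangle\lesssim\|B\|_F\|T^TT\|_F\lesssim\frac nN.$$

Also $\|T\|_F^2\le n/N$. From the form of $Z$ in (B.1),

$$|\langle X^TT,Z\rangle|\lesssim\|T\|_F\big(\|Y\|_F+\|\Theta\|_F\big)+\|Y^TX^TT\|_F\|\Theta\|_F\lesssim\sqrt\gamma\,\frac nN.$$

Therefore

$$\sum_{i,a}\psi_{ia}\xi_i^ah_{ia}(\sigma)=\sum_{i,a}\psi_{ia}\kappa_{ia}+N\langle X^TT,Z\rangle\le-\eta n+O(\sqrt\gamma\,n). \tag{D.2}$$

Choose $\omega_{ia}=\psi_{ia}$ outside $\mathcal D$ and $\omega_{ia}=1-\psi_{ia}$ on $\mathcal D$. Since $\sigma_i^a=-\xi_i^a$ on $\mathcal D$,

$$\sum_{i,a}\omega_{ia}\sigma_i^ah_{ia}(\sigma)=\sum_{i,a}\psi_{ia}\xi_i^ah_{ia}(\sigma)+\sum_{\mathcal D}\sigma_i^ah_{ia}(\sigma).$$

The last sum is at most $O(\gamma n)$, by (B.3) and (D.1). Since $\sum\omega_{ia}\le n+\ell$, estimates (B.4) and (D.2) give

$$\sum_{i,a}\omega_{ia}\Delta_{ia}(\sigma)\le\big(-4\eta+O(\sqrt\gamma+\alpha)\big)n<0.$$

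So some spin flip lowers the energy of a ground state, which is impossible. Hence

$$\operatorname{err}(\sigma)>\frac{\gamma n}{NK}\ge e^{-(1+17\eta)/(2V)}.\qquad\square$$
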